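# The Number of Steps Taken by the Gilbert–Johnson–Keerthi Distance Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract—**The Gilbert–Johnson–Keerthi distance algorithm is known to terminate on polytopes. We bound its worst-case number of steps, in exact arithmetic, with its standard rule for discarding points, and over all initializations from the given points. For the convex hull of $N$ points in $R^m$, $N\ge m\ge3$, this number lies between $\lfloor N/(10m)\rfloor^m$ and $(eN/m)^m$. Its exact order for fixed $m\geq3$ is therefore $N^m$. In the plane it is $N-1$ or $N$. For a pair of polytopes specified by $M$ points in all, and fixed $m\ge3$, it is $\Omega(M^{2m-2})$ and $O(M^{2m-1})$. The lower bounds use one suitably chosen starting point and do not depend on how ties are broken.**

## I. Introduction

Collision detection and motion planning call for many evaluations of the distance between convex objects. A standard tool is the algorithm of Gilbert, Johnson, and Keerthi [9]. It keeps a small simplex inside the difference of the objects and improves it by one support point at a time. Theorem 2 of [9] says that for polytopes the exact answer is reached in finitely many steps. In this paper we ask how many.

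The proof of that theorem shows that no simplex is repeated. For $N$ points in $R^m$ this gives $O(N^m)$ steps. For two polytopes with $M$ vertices in all it gives $O(M^{2m})$ steps, since their difference is generated by up to $M^2/4$ points. We prove that the first estimate is attained for every fixed $m\ge3$, although it can be reduced to $N$ in the plane. We improve the second estimate to $O(M^{2m-1})$ and show that for fixed $m\geq3$ order $M^{2m-2}$ does occur. In three dimensions, the worst case is thus of order $N^3$ for a point and a polytope, and between orders $M^4$ and $M^5$ for two polytopes. These results concern exact arithmetic, the standard discarding rule, and the worst choice of starting points.

We briefly review the closest work. In $R^3$ the distance can be found in linear time by other means [7]. The experiments in [9] generally required three to six steps, and that paper also mentions a planar example with quadratic total cost. Most later analysis concerns Wolfe's related method [13]. Its convergence rates in [4] and [11] involve an accuracy or a condition number. De Loera, Haddock, and Rademacher [5] record the bound obtained by counting subsets and note that it is unclear how the true number of steps grows. They give an exponential example for a different rule for inserting points. Disser and Mosis [6] give one for Wolfe's original rule, which is also the rule of [9], by simulating the simplex method. In both examples the dimension grows in proportion to $N$. Our bound is weaker than theirs when $N/m$ is a small constant, but for all $N\ge10m$, $m\geq 3$, it determines the $m$th root of the worst case within an absolute factor. It also holds for Wolfe's method.

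Several of our tools are borrowed. Making a nearest point method imitate linear programming by flattening a point set is the idea of [6]. The limiting process, in which simplices move along a line, is studied with random insertions in [8] and [12]. Our priority lists extend Bland's rule [3]. Nested counting, and steering a pivot rule by scaling, go back to Klee and Minty [10]; see also [1]. The loop used below is reminiscent of cycling in degenerate linear programs [2].

The reduction in [6] keeps one point in every simplex, so it cannot produce more than $O(N^{m-1})$ steps. The new element here is a construction that renews every point of the simplex. It replays a given computation $2n^2$ times, using two copies of its data, one more dimension, and $O(n+m)$ more points in the two polytopes.

Section II describes the algorithm. Section III states the results and proves the upper bounds for $m\ge3$. Section IV reduces the lower bounds to an exchange process on affine functions, and Section V constructs long runs of that process. Three longer proofs are in the appendices.

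## II. Preliminaries

Write $\operatorname{co}X$ for the convex hull of $X$, and $\nu(K)$ for the point of a compact convex set $K$ nearest the origin. Let $K=\operatorname{co}Z$ with $Z\subset R^m$ finite, and let $s_K(\eta)\in Z$ be any maximizer of $\eta\cdot z$ over $Z$. The distance between $\operatorname{co}Z_1$ and $\operatorname{co}Z_2$ is $|\nu(K)|$ for $Z=Z_1-Z_2$.

*Distance Algorithm* [9]: Choose a nonempty $V_0\subset Z$ with at most $m+1$ points. For $k=0,1,\dots$:

1) compute $\nu_k=\nu(\operatorname{co}V_k)$ and $s_k=s_K(-\nu_k)$;
2) stop if $s_k\cdot\nu_k=|\nu_k|^2$;
3) choose an affinely independent $S_k\subset V_k$ whose convex hull has $\nu_k$ in its relative interior, and put $V_{k+1}=S_k\cup\{s_k\}$.

Step 3) is the standard discarding rule, carried out by the subalgorithm of [9, Section V]. The *number of steps* is the index $T$ at which the algorithm stops. For $k<T$, the optimality condition for $\nu_k$ and the failure of the stopping test give

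$$z\cdot\nu_k\ge|\nu_k|^2>s_k\cdot\nu_k\quad(z\in V_k),\qquad z\cdot\nu_k=|\nu_k|^2\quad(z\in S_k). \tag{1}$$

Hence $\nu_k\ne0$, $|S_k|\le m$, and $|\nu_{k+1}|<|\nu_k|$. In particular, $s_k\in S_{k+1}$ when $k+1<T$.

Let $T_m(N)$ be the largest number of steps when $|Z|\le N$. Let $U_m(M)$ be the largest number when $Z=Z_1-Z_2$ and $|Z_1|+|Z_2|\le M$. Both maxima include the choices of $V_0$, $s_K$, and $S_k$.

## III. The Number of Steps

*Theorem 1:* For $N\ge m\ge3$,

$$\left\lfloor \frac{N}{10m}\right\rfloor^m\le T_m(N)\le\left(\frac{eN}{m}\right)^m.$$

*Theorem 2:* Let $m\ge3$, $Z=Z_1-Z_2$, $M=|Z_1|+|Z_2|$, and $N=|Z_1||Z_2|$. Then

$$T\le1+\sum_{j=1}^{m-1}\binom Nj+2M\binom N{m-1}. \tag{2}$$

For fixed $m\geq3$, $U_m(M)=O(M^{2m-1})$ and $U_m(M)=\Omega(M^{2m-2})$.

*Theorem 3:* For $N,M\ge2$, $N-1\le T_2(N)\le N$ and $U_2(M)\le2M$.

In all the lower bounds, $V_0$ is a single point, and $s_k$ and $S_k$ are uniquely determined in every step that is counted. Wolfe's method, with its original insertion rule and the same start, passes through the same sets $S_k$.

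The lower bounds are proved in Section V, and the planar upper bounds in Appendix I. The upper bound in Theorem 1 is the known count: the $S_k$ are distinct, and $\sum_{j\le m}\binom Nj\le(eN/m)^m$.

*Proof of (2):* The first two terms cover $k=0$ and the indices with $|S_k|<m$. For any other $k<T$, the set $R=S_k\setminus\{s_{k-1}\}$ has $m-1$ points and lies in $S_{k-1}$. We show that a given $R$ arises at most $2M$ times.

Let $E$ be the two-dimensional subspace orthogonal to the differences of points of $R$, and let $\pi$ be the orthogonal projection on $E$. Then $\pi R$ is one point, and $\nu_{k-1}\in E$ by (1). The set $\pi K$ is a difference of two polygons, so it has at most $M$ vertices and $M$ edges. Consider its face on which the inner product with $\nu_{k-1}$ is least.

If this face is a vertex, it determines $\pi s_{k-1}$, hence the affine hull of $S_k$, hence $\nu_k$. If it is an edge, it determines the line spanned by $\nu_{k-1}$. By (1), $\nu_{k-1}$ is the projection of $\pi R$ on that line. Since the iterates are distinct, the face determines $k$ in either case. ∎

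Since $N\le M^2/4$, (2) gives $U_m(M)=O(M^{2m-1})$. If starting points in $K\setminus Z$ are admitted, as in [9], both counts remain valid with $N+m+1$ in place of $N$.

## IV. The Exchange Process

Fix a linear objective $c$ on $R^d$. A *basis* is a set $B$ of $d$ affine functions with independent gradients such that $c+\sum_{f\in B}\lambda_f f$ is constant for some multipliers $\lambda_f>0$. Its *vertex* $\xi(B)$ is the common zero of its members. The vertex is the unique minimizer of $c$ subject to $f\le0$ for $f\in B$.

Suppose the basis $B'$ arises from the basis $B$ by replacing $f^-$ with $f^+$, where $f^+(\xi(B))>0$. Evaluating the identity for each basis at the vertex of the other gives

$$c(\xi(B'))>c(\xi(B)),\qquad f^-(\xi(B'))<0. \tag{3}$$

A *block* is a pair $(G,H)$ of nonempty finite sets of affine functions. Its *cuts* are the sums $g+h$ with $g\in G$ and $h\in H$. At a given point, the block is *idle* if all its functions are nonpositive. It *selects* $g+h$ if $g$ and $h$ are positive and are the unique largest members of $G$ and $H$. A block with $G=H=\{f/2\}$ is *simple*, and we identify it with $f$.

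A *system* is an objective together with an ordered list of blocks. Its *size* is the sum of $|G|+|H|$ over the blocks. The system selects a cut at a point if its first nonidle block does. A *run* of length $T$ is a sequence of $T+1$ bases, each obtained from its predecessor by exchanging one member for the cut selected at the predecessor's vertex.

The first lemma lets us connect two bases without following the intermediate exchanges.

*Lemma 1:* Let $B$ and $B'$ be bases in $R^d$, and let $F$ be a finite set of affine functions with $B'\subset B\cup F$. Assume:

a) $\nabla c$ is not a linear combination of fewer than $d$ gradients from $B\cup F$;

b) the members of $B\cup F$ outside $B'$ are negative at $\xi(B')$;

c) for each $f\in B'\setminus F$, the other members of $B\cup F$ are all nonpositive at some point where $c<c(\xi(B))$.

Starting from $B$, keep bringing in any member of $F$ that is positive at the current vertex. Then each exchange is possible, every basis met contains $B'\setminus F$, and the process ends at $B'$.

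*Proof:* Write the entering function as a positive constant plus $\sum\tau_f f$, summed over the current basis. Some $\tau_f$ is positive, because all these functions are nonpositive at $\xi(B')$. Among those with $\tau_f>0$, remove one minimizing $\lambda_f/\tau_f$. The new multipliers are nonnegative, and by a) they are positive.

By (3) the process stops, say at $B''$. By (3) and c), no member of $B'\setminus F$ ever leaves. Thus each of $\xi(B')$ and $\xi(B'')$ satisfies the constraints of the other basis. The two vertices therefore coincide, and b) gives $B''=B'$. ∎

Call a run in $R^m$, with coordinates $(z,t)\in R^{m-1}\times R$, *admissible* if the following hold.

- (A1) The objective is $t$. Every function in the last block has $t$-coefficient $-1/2$, and the other blocks do not involve $t$.
- (A2) Whenever the run takes a cut from the last block, each function of the other blocks is negative or belongs to a simple block in the current basis.
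- (A3) The first basis consists of the first $m-1$ blocks, which are simple, and a cut of the last block.

*Lemma 2:* Given an admissible run of length $T$ in a system of size $\sigma$, there are $Z_1,Z_2\subset R^m$ with $|Z_1|+|Z_2|\le\sigma$ for which the Distance Algorithm, started from a suitable single point, takes at least $T+m-1$ steps. These steps are uniquely determined, and Wolfe's method makes the same ones. The conclusion also holds for a single set $Z$ with one point for each cut occurring in the run.

The proof is in Appendix II. Scaling turns the order of the list into an order of magnitudes, and flattening turns the vertices of bases into nearest points.

## V. The Construction of Long Runs

A *counter* is a system with a run that has the following properties.

- (C1) The first basis lies in an initial segment $I$ of the list consisting of simple blocks. The other members of $I$ are negative at the first vertex.
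- (C2) The last basis consists of simple blocks. All functions of the other blocks are negative at the last vertex.
- (C3) There is a direction along which all functions of the system strictly decrease.

*Lemma 3:* For $d,n\ge1$ there is a counter in $R^d$ of length at least $n^d$ with at most $d(2n+1)$ blocks, all simple.

*Proof:* Take $c=\sum_i(n+2)^iy_i$ and

$$A_{ij}=j-y_i\quad(1\le i\le d,\ 0\le j\le n),$$

$$D_{ij}=(n+1)(j-y_i)-y_{i-1}\quad(2\le i\le d,\ 1\le j\le n).$$

List first all the $A_{i0}$, then $A_{11},\dots,A_{1n}$, and then, for $i=2,\dots,d$ in turn, $D_{i1},A_{i1},\dots,D_{in},A_{in}$.

Consider sets with $d$ positions, position $i$ holding some $A_{ij}$ or $D_{i+1,j}$. The multiplier $\lambda_i$ is either $(n+2)^i$ or $(n+2)^i-(n+1)\lambda_{i-1}$. By induction it lies in $(0,(n+2)^i]$, so every such set is a basis.

Suppose the current vertex is nonnegative, $y_i=0$, and each position $l<i$ holds $A_{ln}$. We claim that after at least $n^i$ exchanges, confined to positions $1,\dots,i$, each position $l\le i$ holds $A_{ln}$. For $i=1$, the functions $A_{11},\dots,A_{1n}$ enter in order. For $i>1$, the following happens for $j=1,\dots,n$, beginning with $y_i=j-1$ and $y_1=\dots=y_{i-1}=n$.

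1) The first positive function is $D_{ij}$. It enters position $i-1$ and makes $y_{i-1}=n+1$.
2) The first positive function is now $A_{ij}$. It enters position $i$ and makes $y_i=j$, $y_{i-1}=0$.
3) By the claim for $i-1$, at least $n^{i-1}$ exchanges restore the lower positions.

This proves the claim. Start from $\{A_{10},\dots,A_{d0}\}$ and apply it for $i=1,\dots,d$. The run ends at $(n,\dots,n)$. Properties (C1) and (C2) are immediate, and (C3) holds for the direction $(1,\dots,1)$. ∎

The main construction is the following.

*Lemma 4:* Suppose there is a counter in $R^d$, $d\ge2$, of size $\sigma$ and length $T\ge1$. For every $n\ge1$ there are a counter and an admissible run in $R^{d+1}$, each of length at least $2n^2T$, whose systems have size at most $2\sigma+O(n+d)$. If the given counter consists of $J$ simple blocks, the admissible run involves at most $2J+2d+2n^2+2n+7$ cuts.

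The proof is in Appendix III. Two mirror copies of the given counter are run alternately, while the new coordinate $t$ records how many repetitions have been made. Between repetitions, the process reads two base-$n$ digits $i,j$ from $t$ and selects a cut $g_i+h_j$ that advances $t$ by one. Thus $O(n)$ functions supply $2n^2$ repetitions.

*Proof of the lower bound in Theorem 1:* We may assume $l=\lfloor N/(10m)\rfloor\ge1$. Apply Lemma 3 with parameters $d=m-1$ and $l$. Then apply Lemma 4 with $n=\lceil\sqrt l\,\rceil$, so that $n\le l\le n^2\le2l$. The admissible run has length at least $l^m$. Its number of cuts is at most

$$2d(2l+1)+2d+6l+7=4ml+2l+4m+3\le10ml\le N.$$

Now use the last assertion of Lemma 2. ∎

*Proof of the lower bound in Theorem 2:* Lemma 3 gives a counter in $R^2$ of size $O(n)$ and length at least $n^2$. Apply Lemma 4 a total of $m-2$ times, taking the admissible run the last time. The result has size $O(2^mn)$ and length at least $n^{2m-2}$. Lemma 2 completes the proof. ∎

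*Proof of the lower bound in Theorem 3:* Take the simple blocks $-z,\,1-z,\dots,N-2-z,\,z-t$. From the basis $\{-z,z-t\}$ they give an admissible run of length $N-2$ with $N$ cuts. Apply Lemma 2. ∎

## VI. Conclusion

The finite termination theorem of [9] has been given a quantitative form. For one polytope the order of the worst case is now known in every fixed dimension: it is linear for $m=2$ and $N^m$ for $m\ge3$. If support points are found by enumeration, the worst-case cost for a point and a polytope in $R^3$ is $\Theta(N^4)$ arithmetic operations.

For two polytopes and $m\ge3$, a factor of $M$ separates our bounds, and we have not closed it. The examples use widely separated scales and a chosen starting point, so they do not conflict with the good behavior seen in practice. We have not estimated the bit lengths of their coordinates, nor treated the centroid initialization recommended in [9].

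## Appendix I
## Proof of the Upper Bounds in Theorem 3

For $k<T$ write $\nu_k=|\nu_k|u(\theta_k)$, where $u(\theta)=(\cos\theta,\sin\theta)$. Say that a point of $K$ is *exposed at* $\theta$ if it minimizes the inner product with $u(\theta)$ over $K$. By (1), no point of $V_k$ is exposed at $\theta_k$, whereas $s_k$ is. Also $\nu_k\cdot\nu_{k+1}>0$ if $k+1<T$. We may therefore take $0<|\theta_{k+1}-\theta_k|<\pi/2$. Call the passage from $\theta_k$ to $\theta_{k+1}$ *move* $k$. Two facts relate consecutive moves $k$ and $k+1$.

i) *If $S_{k+1}=\{s_k\}$, the moves have opposite senses.* The vector $z=s_{k+1}-s_k$ satisfies $z\cdot\nu_k\ge0>z\cdot\nu_{k+1}$. Its component orthogonal to $\nu_{k+1}$ therefore points to the side of $\nu_k$. Finally, $\nu_{k+2}=\nu_{k+1}+\lambda z$ with $\lambda>0$.

ii) *If $S_{k+1}=\{s_k,b\}$, then $S_{k+2}$ can contain $b$ only if the senses agree, and $s_k$ only if they differ.* The function $(s_k-b)\cdot u(\theta)$ is negative at $\theta_k$ and zero at $\theta_{k+1}$. At $\theta_{k+2}$ it is therefore positive if the senses agree and negative otherwise. Now use (1).

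Group the moves into maximal *sweeps* of constant sense. If the first sweep has more than one move, i) and ii) show that one point $b$ belongs to $V_j$ at all its angles $\theta_j$. Since $b\cdot u(\theta_j)>0$, this sweep has length less than $\pi$.

Let a later sweep consist of moves $k+1,\dots,l$. By i) and ii), $s_k\in S_j$ for $k+1\le j\le l$. For these $j$, the function $(s_j-s_k)\cdot u(\theta)$ is negative at $\theta_j$ and nonpositive at $\theta_{j+1}$, hence negative between them. Moreover, $s_k\in V_{j+1}$ is not exposed at $\theta_{j+1}$. So $s_k$ is exposed nowhere on this sweep, and the sweep cannot reach $\theta_k$.

Each sweep thus lies inside the last move of the preceding sweep. All angles lie in one interval of length less than $\pi$, in which the angles exposing a given point form a subinterval. If move $k$ ends a sweep, all angles after $\theta_{k+1}$ lie in the next sweep. Otherwise they lie at or beyond $\theta_{k+1}$, where $s_k$ is not exposed. In both cases $s_k$ is exposed at no $\theta_j$ with $k<j<T$.

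It follows that $s_0,\dots,s_{T-1}$ are distinct, so $T\le N$. They also lie in the relative interiors of distinct vertices or edges of $K$, so $T\le2M$ for a pair. ∎

## Appendix II
## Proof of Lemma 2

Put $d=m-1$. Call the blocks other than the last, and their functions, *hard*. Let $\mathcal G$ and $\mathcal H$ be the unions of the sets $G$ and of the sets $H$. Multiplying a block by a positive number does not affect the run. By (A1) and (A3), we may choose affine coordinates $z$ and scale so that the first basis consists of $f_l=-z_l$, $1\le l\le d$, and $a=\sum_lz_l-t+\text{const}$. Let $\zeta^j\in R^d$ have its first $j$ coordinates equal to $0$ and the rest equal to $-1$.

*Removing the priorities.* Multiply the hard blocks, in order, by positive weights $\omega_1,\omega_2,\dots$, each sufficiently small compared with its predecessors. We can arrange the following.

1) When the run takes a hard cut $g+h$, the function $g$ exceeds every other hard member of $\mathcal G$, and $h$ exceeds every other hard member of $\mathcal H$.
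2) For $0\le j<d$, the linear part of $\omega_{j+1}f_{j+1}/2$ is positive at $\zeta^j$ and exceeds that of every other hard function.

In both cases the earlier blocks contribute no positive value, and only finitely many comparisons are required.

Next replace each hard function $g$ by $\Lambda g-t/2$. A hard cut $f$ becomes a positive multiple of $f-t/\Lambda$. For large $\Lambda$ the bases remain bases, and their vertices approach the original ones. Where the run takes a hard cut, its two parts tend to $+\infty$, and by 1) they are the unique largest members of $\mathcal G$ and $\mathcal H$. Where it takes a cut of the last block, (A2) shows that each hard function is zero or tends to $-\infty$, so the same conclusion holds.

For large $\Lambda$, every entering cut is thus positive and is the unique largest member of $\mathcal G+\mathcal H$. Every function now has $t$-coefficient $-1/2$.

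*The points.* Let $\nabla$ denote the gradient in $z$. For small $\varepsilon>0$ put

$$Z_1=\{(-\nabla g,\,1-\varepsilon g(0,0)):g\in\mathcal G\},\qquad Z_2=\{(\nabla h,\,\varepsilon h(0,0)):h\in\mathcal H\}.$$

Then $Z_1-Z_2$ consists of the points $\Phi(f)=(-\nabla f,\,1-\varepsilon f(0,0))$ with $f\in\mathcal G+\mathcal H$, and

$$\Phi(f)\cdot(\varepsilon z,1)=1-\varepsilon t-\varepsilon f(z,t). \tag{4}$$

Let $B$ be a basis of the run, with vertex $(z,t)$. Its multipliers sum to one and satisfy $\sum\lambda_f\nabla f=0$. By (4), $\Phi(B)$ spans a hyperplane with normal $(\varepsilon z,1)$. As $\varepsilon\to0$, the barycentric coordinates of the nearest point $\nu_B$ of that hyperplane tend to the $\lambda_f$. For small $\varepsilon$, therefore, $\nu_B$ lies in the relative interior of $\operatorname{co}\Phi(B)$ and is a positive multiple of $(\varepsilon z,1)$.

By (4), the unique support point in direction $-\nu_B$ is $\Phi(f^+)$, where $f^+$ is the entering cut, and the algorithm does not stop. Let $B'$ be the next basis. By (3) and (4), the leaving point satisfies $\Phi(f^-)\cdot\nu_{B'}>|\nu_{B'}|^2$. Hence the next nearest point is $\nu_{B'}$, and the set retained must be $\Phi(B')$.

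*The start.* Take $V_0=\{\Phi(a)\}$. At $\varepsilon=0$ all points have last coordinate one, which we omit. The first basis gives the points $\zeta^0$ and $\Lambda\omega_l\mathbf e_l$, where the $\mathbf e_l$ are the unit vectors. The affine hull of the first $j+1$ of these points consists of

$$\tau_0\zeta^0+\sum_{l=1}^j\tau_l\mathbf e_l,\qquad \tau_0+\sum_{l=1}^j\frac{\tau_l}{\Lambda\omega_l}=1.$$

As $\Lambda\to\infty$, its nearest point tends to $\zeta^j$, and $\tau_0,\dots,\tau_j$ tend to one. For large $\Lambda$ all $j+1$ points are therefore retained. By 2), if $j<d$, the unique support point is the next point of the first basis. These strict conditions persist for small $\varepsilon$, so the first basis is assembled in $d$ steps.

Deleting the points that are never used changes none of these steps. This gives the assertion about a single set $Z$.

Wolfe's method inserts the same support point and moves toward the nearest point of the enlarged affine hull, deleting a point when its weight vanishes. Nothing is deleted during the start. Afterward the enlarged hull is $R^m$, so the motion is from $\nu_B$ toward the origin. For small $\varepsilon$ this segment is close to the last coordinate axis, and it leaves the simplex through the relative interior of $\operatorname{co}\Phi(B')$. Thus the same point is deleted, and the cycle ends at $\nu_{B'}$. ∎

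## Appendix III
## Proof of Lemma 4

We choose, in this order, a number $L>4n^2$ that is large in terms of $n$ alone, and small positive numbers $\delta$, $\varepsilon$, $\gamma$. Put $\kappa=1/(10L)$. All limits refer to $\gamma\to0$.

The new coordinates are $(x,y,w,t)$, with $w\in R^{d-2}$. The *mirror* of a function $f$ is

$$\bar f(x,y,w,t)=f(y,x,w,t-1).$$

We work with the objective $t$. Vertices and selections do not depend on the objective, while being a basis and condition c) of Lemma 1 are open conditions. After fixing $\gamma$, we may therefore pass to a nearby objective $t+c'\cdot(x,y,w)$ that satisfies condition a) for all cuts. We use Lemma 1 with this understanding.

### A. Placing the Given Counter

Let $B_0$ and $B_*$ be its first and last bases, and let $I$ be as in (C1). The directions in (C3) form an open set, so we can pick one, $v$, that is not parallel to $\xi(B_*)-\xi(B_0)$. The identity defining a basis shows that $c(v)>0$.

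Choose coordinates $(\rho,u)\in R\times R^{d-1}$ with origin $\xi(B_*)$, where $\rho=c-c(\xi(B_*))$ and $u$ is constant along $v$. Every function then has negative $\rho$-coefficient. After a linear change in $u$, all components of $u$ are positive at the first vertex and have absolute value below $1/2$ at every vertex of the run. Substitute

$$u=(x-2,w),\qquad \rho=(y+2\kappa+\varepsilon)/\delta.$$

Call the resulting functions *inner*, and keep the names $B_0,B_*,I$. Define the following regions, with $t$ unrestricted:

$$Q=\{\tfrac12\le x\le\tfrac52,\ -\tfrac94\kappa\le y\le\kappa,\ |w_l|\le1\},$$

$$Q'=\{|x|\le3,\ -\kappa\le y\le3,\ |w_l|\le1\}.$$

The region $\bar Q$, obtained from $Q$ by exchanging $x$ and $y$, lies in $Q'$. Take $\delta$ so small that, for all $0\le\varepsilon\le\kappa/8$, the vertices of the given run lie in $Q$, the inner functions are negative on $Q'$, and they strictly decrease along the direction $(1,\dots,1)$ in $(x,y,w)$. This is possible because $\rho\le0$ on the run and $\rho\ge\kappa/\delta$ on $Q'$.

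Introduce

$$b=\kappa(x-5)-y,\quad p=x-2y-2-4\kappa,\quad q=-\kappa x-y,\quad W=\{-w_1,\dots,-w_{d-2}\}.$$

Then

$$b,\ \bar b,\ \bar p,\ \bar q,\text{ and all mirrored inner functions are negative on }Q. \tag{5}$$

Let $F_1=B_*\cup\{p,q\}\cup W$. When $\varepsilon=0$, all its members vanish at $(x,y,w)=(2,-2\kappa,0)$. By (C2), we can fix $\varepsilon>0$ so that the common zero of any $d$ members of $F_1$ with independent gradients lies in $Q$, and all inner functions outside the blocks of $B_*$ are negative there. At $(2,-2\kappa,0)$ the members of $B_*$ are now negative as well.

### B. The Last Block

Put

$$\alpha=\frac{x-y-1}{\gamma},\qquad \beta=\frac{1-x}{\gamma^2},\qquad \phi=2n\beta+n^2\alpha,\qquad \Sigma=\sum_lw_l,$$

$$\psi(t)=\frac{\kappa-\gamma t}{(1+\kappa)\gamma^2}-\frac t2,\qquad \mu_0=(1+\kappa)\gamma,\qquad \mu_i=\mu_{i-1}\frac{\psi(2ni-1)+n(i-1)}{\psi(2ni-1)+ni}.$$

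For small $\gamma$ we have $\mu_0>\dots>\mu_{n-1}>0$, and $\mu_i/\gamma\to1+\kappa$. For $0\le i,j<n$, let $c_i=n^3i(i+1)-i$ and define

$$\begin{aligned}
r&=\alpha-t,\\
e_i&=r+\mu_i(\beta-\alpha/2+ni),\\
g_i&=\tfrac12(L-t)-\tfrac12(L-1)\gamma^2\beta+\gamma^2(i\phi-c_i)+\gamma\Sigma,\\
h_j&=\tfrac12(L-t)-\tfrac12(L-1)\gamma^2\beta+\gamma^2(2j\beta-j^2),\\
a_*&=L-t-(L-1)(n-\tfrac12)\gamma^2+\gamma^3(y+\Sigma),\\
a_0&=y/10+\gamma\Sigma-t.
\end{aligned}$$

In the last block, $G$ contains the $g_i,\bar g_i$ and $H$ contains the $h_j,\bar h_j$. Both sets also contain $r/2$, $\bar r/2$, $a_*/2$, and all the $e_i/2,\bar e_i/2$.

The list begins with the simple blocks $a_0,b,\bar b,I,\bar I$, in this order. Call this initial segment $F_2$. Next come the remaining inner blocks in their given order, and then their mirrors. These are followed by the simple blocks $p,q,\bar p,\bar q,W$, and finally by the last block.

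For odd $k=2(ni+j)+1$ put $a_k=g_i+h_j$ and $a_{k+1}=\bar a_k$. Coefficientwise,

$$\gamma r\to x-y-1,\qquad \gamma e_i\to\kappa(1-x)-y,\qquad
a_k\to\begin{cases}k+L_ky-t,&k\text{ even},\\ k+L_kx-t,&k\text{ odd}.\end{cases} \tag{6}$$

Here $L_0=1/10$, and $L_k=L_{k+1}=L-k\in[1,L-1]$ for odd $k$. The coefficients of $g_i$, $h_j$, and $a_*$ remain bounded.

For small $\gamma$, $a_0$ is negative on $Q\cup\bar Q$ wherever $t\ge1/3$. If $k\geq1$ and $a_k=0$ at a point of $Q$ ($k$ even) or $\bar Q$ ($k$ odd), then $t\ge k-9/40-o(1)>1/3$. Thus $a_0$ is idle at such points. It is also idle whenever it is in the basis.

### C. One Repetition

Phase $k$, for $0\le k\le2n^2$, starts at $\{a_k\}\cup B_0$ if $k$ is even and at $\{a_k\}\cup\bar B_0$ if $k$ is odd. We show that each phase contains a copy of the given run and, if $k<2n^2$, leads to the next phase.

First let $k=2(ni+j)$ be even, with $0\le i,j<n$. For $k=2n^2$ take instead $i=n-1$ and $j=n$.

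By (6), the gradient of $t+a_k$ tends to a positive multiple of the gradient of the inner objective. Adjoining $a_k$ to any basis of the given run therefore gives a basis. By (5), the new system reproduces that run and arrives at $\{a_k\}\cup B_*$.

Apply Lemma 1 with $F=F_1$ and $B'=\{a_k,p,q\}\cup W$, which is shown below to be a basis. Condition b) was checked in Part A. Condition c) follows by lowering $t$. Every intermediate basis contains $a_k$ and $d$ members of $F_1$. By (5) and the choice of $\varepsilon$, all blocks outside $F_1$, except possibly the last, are idle at its vertex. So the run does reach $B'$.

It then continues as in the table.

| Row | Basis, apart from $W$ | Limit of $(x,y)$ at the vertex | Enters | Leaves |
|---|---|---|---|---|
| 1 | $a_k,p,q$ | $(2,-2\kappa)$ | $r$ | $p$ |
| 2 | $a_k,r,q$ | $(1,-\kappa)/(1+\kappa)$ | $e_i$ | $q$ |
| 3 | $a_k,r,e_i$ | $(1,0)$ | $a_{k+1}$ | $r$ |
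| 4 | $a_k,a_{k+1},e_i$ | $-1<x<-9\kappa,\ y=\kappa(1-x)$ | $\bar b$ | $a_k$ |
| 5 | $a_{k+1},\bar b,e_i$ | $x=\kappa(y-5),\ y=\kappa(1-x)>0$ | | |

When $k=2n^2$, the run leaves the table at row 3, as described in Part D.

*The rows are bases.* The limiting directions of the $(x,y)$-gradients are

$$a_k:(0,1),\quad a_{k+1}:(1,0),\quad p:(1,-2),\quad r:(1,-1),\quad q,e_i:(-\kappa,-1),\quad \bar b:(-1,\kappa).$$

In each row the three directions positively span the plane. For small $\gamma$, a positive combination of the three functions is therefore independent of $x$ and $y$. Its $t$-coefficient is negative and can be normalized to $-1$. Its $w$-coefficients are positive, so they are cancelled by positive multiples of the members of $W$. The gradients are independent, since the only dependence among the planar gradients has nonzero $t$-coefficient. The limits of the vertices follow from (6).

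*The selections.* In rows 1–3, every block before the last is negative or is a simple block in the basis. This follows from (5), the choice of $\varepsilon$ for row 1, membership in $Q'$ for rows 2 and 3, and substitution in $p$ and $q$. Only the last block needs to be examined in these rows.

In row 1, $\gamma r\to1+2\kappa$ and $\gamma e_l\to\kappa$ for every $l$. The mirrors $\bar r,\bar e_l$ tend to $-\infty$, as they also do in rows 2 and 3. The remaining functions are bounded. Hence $r$ is selected.

In row 2, $r=0$ and $\gamma e_l\to\kappa$. The equations $q=r=0$ give exactly $e_l=\mu_l(\psi(t)+nl)$. Thus $e_l-e_{l-1}$ is an increasing affine function of $t$ that vanishes at $t=2nl-1$. At the vertex,

$$t\to k-\frac{L_k\kappa}{1+\kappa}\in(k-\tfrac1{10},\,k).$$

The unique largest $e_l$ is therefore $e_i$.

In row 3, the equations $r=e_i=0$ give $\alpha=t$ and $\beta=t/2-ni$. Hence

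$$t\to k,\qquad\beta\to j,\qquad\phi\to2n^3i+2n(n+1)j. \tag{7}$$

The functions $g_l$, $h_l$, and $a_*/2$ all tend to $(L-k)/2>0$. The others are smaller: $e_l=\mu_ln(l-i)\to0$, and the limits of $\bar g_l,\bar h_l$ are at most $2n^2-k/2$.

Suppose $j<n$. Since $2l\beta-l^2=\beta^2-(\beta-l)^2$, the unique largest $h_l$ is $h_j$. The limit of $\phi$ lies in $[2n^3i,\,2n^3(i+1)-2n]$, and $g_l-g_{l-1}=\gamma^2(\phi-2n^3l+1)$. So the unique largest $g_l$ is $g_i$.

To compare these with $a_*/2$, put $\Delta=\frac12(L-1)(n-\frac12-\beta)$. When $w=0$,

$$\begin{aligned}
g_l-a_*/2&=\gamma^2(\Delta+l\phi-c_l)-\gamma^3y/2,\\
h_l-a_*/2&=\gamma^2(\Delta+2l\beta-l^2)-\gamma^3y/2.
\end{aligned} \tag{8}$$

By (7), the limits of the terms added to $\Delta$ are bounded in terms of $n$ alone. If $j<n$, the limit of $\Delta$ is at least $(L-1)/4$. For large $L$, the selected cut is then $g_i+h_j=a_{k+1}$. If $j=n$, the limit of $\Delta$ is $-(L-1)/4$, and $a_*$ is selected instead.

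In row 4, (6) gives

$$x\to-\frac{1-L_k\kappa}{L_{k+1}+L_k\kappa}\in(-1,-9\kappa),$$

and the limit of $t$ exceeds $k$. Thus $a_0$ and $b$ are idle, while $\bar b>0$. So $\bar b$ is selected.

*Reaching the next phase.* In row 5, the limit of $t$ exceeds $k+1-5\kappa L=k+\frac12$. Apply Lemma 1 with $F=F_2$ and $B'=\{a_{k+1}\}\cup\bar B_0$.

The vertex of $B'$ lies in $\bar Q$ and has all $w_l>0$. At this vertex $e_i$ is negative by (6), and so are the members of $W$. The members of $F_2\setminus\bar B_0$ are negative by (C1), the mirror of (5), and the remark on $a_0$ in Part B. This is condition b). Lowering $t$ to $1/3$ at this vertex keeps all these functions negative and leaves $\bar B_0$ unchanged, which gives condition c). Since $F_2$ is an initial segment of the list, the run follows the process of Lemma 1 to the start of phase $k+1$.

*Odd phases.* For odd $k$, use $(y,x,w,t-1)$ as coordinates. The barred functions then take the unbarred forms, and the argument above applies with $k-1=2(ni+j)$. The unbarred functions take the barred forms with a shift in $t$ that only lowers them. In row 3, the limit of $a_*/2$ is now smaller by $1/2$ than the limits of the $\bar g_l,\bar h_l$, so the selected cut is $\bar g_i+\bar h_j=a_{k+1}$. The checks on $a_0$ are made in the original coordinates and are unchanged. In particular, $a_0$ is negative in row 4, where $|y|<1$ and $t>1$.

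### D. Completing the Two Runs

In row 3 of phase $2n^2$, let $a_*$ replace $a_k$. Its planar gradient has direction $(0,1)$ and its $w$-coefficients are positive. Hence $B_{\rm end}=\{a_*,r,e_{n-1}\}\cup W$ is a basis, by the same argument as before. At its vertex,

$$(x,y)\to(1,0),\qquad \alpha=t\to L,\qquad\beta\to L/2-n(n-1).$$

The parentheses in (8) have limits $-L^2/4+O(L)$, with constants depending only on $n$. For large $L$, all $g_l,h_l$ are therefore negative. The limits of $\bar g_l,\bar h_l$ are at most $2n^2-L/2<0$. Also $e_l=\mu_ln(l-n+1)<0$ for $l<n-1$. All remaining functions outside the basis are negative, as in row 3.

*The counter.* Append to the list the simple blocks $f+\varepsilon'$, for $f\in B_{\rm end}$, with $\varepsilon'>0$ small. They enter in turn, each replacing its $f$, while all earlier blocks stay idle. This gives (C2). Property (C1) holds with the initial segment $F_2$ and the first basis $\{a_0\}\cup B_0$.

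For (C3), take the direction whose $x,y,w$ components are all one and whose $t$ component is sufficiently large. The functions that do not involve $t$ decrease along it, and all others have negative $t$-coefficient.

*The admissible run.* Omit the appended blocks, delete $a_0$, and begin with phase 1. The proof in Part C applies equally with $a_0$ removed from $F_2$. It gives a run from $\{a_1\}\cup\bar B_0$ to $B_{\rm end}$ that contains $2n^2$ copies of the given run.

Put at the front of the list the $d$ simple blocks $f-C$, for $f\in\bar B_0$. Take the constant $C$ so large that they are negative at every vertex of this run. Together with $a_1$ they form a basis. Apply Lemma 1 with $F$ consisting of these blocks and $F_2\setminus\{a_0\}$. Condition b) holds as before, and c) follows by lowering $t$. This connects the new basis to $\{a_1\}\cup\bar B_0$ and gives (A3).

Property (A2) was verified for rows 1–3, which are the only places where the last block supplies a cut. Taking the perturbed objective as the new coordinate $t$ gives (A1).

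Both systems consist of two copies of the given system and $O(n+d)$ further functions. If the given system has $J$ simple blocks, the cuts of the admissible run are among the following:

- the $2J$ inner cuts and their mirrors;
- the $d$ cuts $f-C$ and the $d-2$ members of $W$;
- the $2n^2$ cuts $a_1,\dots,a_{2n^2}$ and the $2n$ cuts $e_i,\bar e_i$;
- the nine cuts $b,\bar b,p,\bar p,q,\bar q,r,\bar r,a_*$.

Their number is at most $2J+2d+2n^2+2n+7$. ∎
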